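\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{An identity for the extrapolated\\ Landweber-type operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cegielski proved that the extrapolated Landweber-type operator related to an
operator $T$ inherits strong quasi-nonexpansiveness and the demi-closedness
principle from $T$. We give a short proof of his theorem. It rests on one
identity: up to a positive factor, the extrapolated operator changes squared
distances exactly as $T$ does. Neither the inner product characterization of
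strongly quasi-nonexpansive operators nor the boundedness of weakly convergent
sequences is needed.
\end{abstract}

\section{Preliminaries}

This section contains definitions only, since the proofs below use no result
of fixed point theory. All spaces are real Hilbert spaces, and
$\rightharpoonup$ stands for weak convergence. Let
$S:\mathcal{H}\to\mathcal{H}$ be an operator whose fixed point set $\Fix S$ is
nonempty. Given $\alpha\geq0$, we call $S$ \textit{$\alpha$-strongly
quasi-nonexpansive} ($\alpha$-SQNE) when
\begin{equation}
\|Sx-z\|^{2}-\|x-z\|^{2}\leq-\alpha\|Sx-x\|^{2}
\qquad(x\in\mathcal{H},\ z\in\Fix S).  \label{e-SQNE}
\end{equation}
The weakest case, $\alpha=0$, defines \textit{quasi-nonexpansive} (QNE)
operators. The operator $S$ is \textit{asymptotically regular} when
$\|S^{k+1}x-S^{k}x\|\to0$ for every $x$. It satisfies the
\textit{demi-closedness} (DC) \textit{principle} when
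$x^{k}\rightharpoonup\bar{x}$ and $\|Sx^{k}-x^{k}\|\to0$ together force
$\bar{x}\in\Fix S$.

\section{Landweber-type operator}

Throughout, $A:\mathcal{H}_{1}\to\mathcal{H}_{2}$ is a nonzero bounded linear
operator with adjoint $A^{\ast}$ and image $\im A$.

\begin{definition}
\rm (\cite{Ceg16}) Let $T:\mathcal{H}_{2}\to\mathcal{H}_{2}$ be QNE with
$\im A\cap\Fix T\neq\emptyset$. The \textit{Landweber-type operator} $V$
related to $T$ and its \textit{extrapolation} $V_{\tau}$ act on
$\mathcal{H}_{1}$ by
\begin{equation}
Vx:=x+\frac{A^{\ast}(TAx-Ax)}{\|A\|^{2}},\qquad
V_{\tau}x:=x+\sigma(x)A^{\ast}(TAx-Ax),  \label{e-V}
\end{equation}
where
\[
\sigma(x):=\frac{\|TAx-Ax\|^{2}}{\|A^{\ast}(TAx-Ax)\|^{2}}
\quad\text{if }Ax\notin\Fix T.
\]
For $Ax\in\Fix T$ the value of $\sigma(x)$ does not affect $V_{\tau}x$, and we
put $\sigma(x):=\|A\|^{-2}$. The subscript refers to $\tau:=\|A\|^{2}\sigma$,
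for which $V_{\tau}x=x+\tau(x)(Vx-x)$.
\end{definition}

The operator $V$ goes back to Landweber \cite{Lan51}. With a metric projection
in the role of $T$, it is the main ingredient of Byrne's method \cite{Byr02}
for the split feasibility problem of Censor and Elfving \cite{CE94}.
L\'{o}pez \textit{et al.} \cite{LMWX12} proposed the step size $\sigma$ for
that problem, and Cui and Wang \cite{CW14} used it for demicontractive $T$.
Cegielski \cite{Ceg16} studied $V_{\tau}$ as an operator in its own right.

\section{Properties of a Landweber-type operator}

The following theorem is the main result of Cegielski
\cite[Theorem 8]{Ceg16}. See also Cegielski and Al-Musallam
\cite[Theorem 4.1]{CM16} and, for part (iv), Cegielski, Reich and Zalas
\cite[Theorem 5.3]{CRZ20}.

\begin{theorem}
\label{t-main}
Suppose that $T:\mathcal{H}_{2}\to\mathcal{H}_{2}$ is $\alpha$-SQNE for some
$\alpha\geq0$ and that $\im A\cap\Fix T\neq\emptyset$. Then $V_{\tau}$ is well
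defined, and:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\Fix V_{\tau}=\Fix V=A^{-1}(\Fix T)$;
\item[$\mathrm{(ii)}$] $V_{\tau}$ is $\alpha$-SQNE;
\item[$\mathrm{(iii)}$] $V_{\tau}$ is asymptotically regular whenever
$\alpha>0$;
\item[$\mathrm{(iv)}$] $V_{\tau}$ satisfies the DC principle whenever $T$
does.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $w$ with $Aw\in\Fix T$. For $x\in\mathcal{H}_{1}$ write $r:=TAx-Ax$.

(i) If $A^{\ast}r=0$, then $r\perp\im A$, and Pythagoras' theorem gives
$\|r\|^{2}=\|TAx-Aw\|^{2}-\|Ax-Aw\|^{2}\leq0$. So $A^{\ast}r=0$ if and only if
$r=0$. Hence $\sigma=\sigma(x)$ is well defined and positive, and (i) follows
from (\ref{e-V}).

(ii) For all $x,z\in\mathcal{H}_{1}$ we have
\begin{equation}
\boxed{\;\|V_{\tau}x-z\|^{2}-\|x-z\|^{2}
=\sigma\bigl(\|TAx-Az\|^{2}-\|Ax-Az\|^{2}\bigr).\;}  \label{e-id}
\end{equation}
Indeed, since $\sigma\|A^{\ast}r\|^{2}=\|r\|^{2}$, both sides expand to
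$2\sigma\langle r,Ax-Az\rangle+\sigma\|r\|^{2}$. The choice $z=x$ gives
\begin{equation}
\|V_{\tau}x-x\|^{2}=\sigma\|r\|^{2}.  \label{e-diag}
\end{equation}
If $z\in\Fix V_{\tau}$, then $Az\in\Fix T$, so the right side of (\ref{e-id})
is at most $-\alpha\sigma\|r\|^{2}=-\alpha\|V_{\tau}x-x\|^{2}$.

(iii) Summing the inequality of (ii), with $z=w$, along the orbit of $x$ gives
$\alpha\sum_{k\geq0}\|V_{\tau}^{k+1}x-V_{\tau}^{k}x\|^{2}\leq\|x-w\|^{2}$.

(iv) As $\|A^{\ast}r\|\leq\|A\|\,\|r\|$, we have $\sigma\geq\|A\|^{-2}$, so by
(\ref{e-diag})
\begin{equation}
\|TAx-Ax\|\leq\|A\|\,\|V_{\tau}x-x\|.  \label{e-res}
\end{equation}
Let $x^{k}\rightharpoonup\bar{x}$ and $\|V_{\tau}x^{k}-x^{k}\|\to0$. Then
$Ax^{k}\rightharpoonup A\bar{x}$, because $A$ is bounded and linear, and
$\|TAx^{k}-Ax^{k}\|\to0$ by (\ref{e-res}). Thus $A\bar{x}\in\Fix T$, that is,
$\bar{x}\in\Fix V_{\tau}$.
\end{proof}

\begin{remark}
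\rm The proof in \cite{Ceg16} is also elementary, but it has three steps which
are absent above.
\begin{enumerate}
\item[(a)] It replaces (\ref{e-SQNE}) by the equivalent inequality
$\lambda\langle Sx-x,z-x\rangle\geq\|Sx-x\|^{2}$, where
$\lambda=2/(\alpha+1)$, and draws from it a separate estimate for each of (i),
(ii) and (iv). Here the definition is used as it stands.

\item[(b)] For (ii), it passes through the two operators
$x\mapsto x+A^{\ast}r$ and $V$, rescales by $\tau$, and converts back to
(\ref{e-SQNE}). Here the inequality for $V_{\tau}$ is the inequality for $T$
multiplied by $\sigma$.

\item[(c)] For (iv), it first deduces $\|Vx^{k}-x^{k}\|\to0$ and then proves
$\|r\|^{2}\leq\lambda\|A\|^{2}\|Vx-x\|\,\|x-z\|$ for a fixed point $z$. The
last factor is controlled by the boundedness of weakly convergent sequences,
that is, by the uniform boundedness principle. The later estimate in
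\cite[Theorem 2.12]{CGRZ20}, based on \cite{CRZ20}, also goes through $V$ and
contains the factor $d(x,\Fix V)$. Inequality (\ref{e-res}) has no such
factor, and it comes from the identity which already gave (ii).
Example~\ref{ex-l2} shows what is lost on the way through $V$.
\end{enumerate}
\end{remark}

\begin{remark}
\rm The closest precursor of (\ref{e-id}) known to us is due to Cegielski,
Gibali, Reich and Zalas \cite[Lemma 2.13]{CGRZ20}. For $\alpha=1$ they show,
by the same cancellation of $\|A^{\ast}r\|^{2}$, that the inequalities
\[
\langle x-V_{\tau}x,z-V_{\tau}x\rangle\leq0
\quad\text{and}\quad
\langle Ax-TAx,Az-TAx\rangle\leq0
\]
define the same set of points $z$. They quote parts (i) and (ii) from
\cite{CM16} beforehand, and use the lemma to compute a projection. Expanding
$\|V_{\tau}x-z\|^{2}$ at a solution $z$, and bounding $\sigma$ below by
$\|A\|^{-2}$ along the iterates, are familiar from convergence proofs for this
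step size (cf.\ \cite{LMWX12,CW14}). The summation in (iii) is the standard
one (cf.\ \cite[Theorem 3.4.3]{Ceg12}). Our contribution is to keep the
expansion as an equality valid for every $z$, so that (ii) and (iv) can both
be read off from it.
\end{remark}

The operator $V$ played no part in the proof of (ii)--(iv). Its known
properties (Wang and Xu \cite{WX11}, Cegielski \cite[Lemma 4.1]{Ceg15}) can be
recovered afterwards, and boundedness enters only at this point.

\begin{corollary}
\label{c-V}
Under the assumptions of Theorem \ref{t-main}, $V$ is $\alpha$-SQNE, and it
satisfies the DC principle whenever $T$ does.
\end{corollary}

\begin{proof}
Let $z\in\Fix V=\Fix V_{\tau}$. The convex function
$y\mapsto\|y-z\|^{2}+\alpha\|y-x\|^{2}$ is at most $\|x-z\|^{2}$ at $y=x$ and
at $y=V_{\tau}x$. Since $\tau(x)\geq1$, the point $Vx$ lies on the segment
joining these two points, which proves the first claim. Next,
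$\|V_{\tau}x-x\|\leq2\|x-z\|$ because $V_{\tau}$ is QNE, and so
\[
\|TAx-Ax\|^{2}=\|A\|^{2}\|V_{\tau}x-x\|\,\|Vx-x\|
\leq2\|A\|^{2}\|x-z\|\,\|Vx-x\|.
\]
If $x^{k}\rightharpoonup\bar{x}$ and $\|Vx^{k}-x^{k}\|\to0$, then $\{x^{k}\}$
is bounded, whence $\|TAx^{k}-Ax^{k}\|\to0$. As before, $A\bar{x}\in\Fix T$,
that is, $\bar{x}\in\Fix V$.
\end{proof}

\bigskip

One more theorem is stated in \cite[Theorem 14]{Ceg16}, without proof. It
concerns the following notion, which we give in its sequential form.

\begin{definition}
\rm (\cite{CZ14}) A QNE operator $S$ is \textit{approximately shrinking} (AS)
when $d(x^{k},\Fix S)\to0$ for every bounded sequence $\{x^{k}\}$ with
$\|Sx^{k}-x^{k}\|\to0$.
\end{definition}

More general forms of that theorem were proved in \cite[Theorem 4.2]{CM16} and
\cite{CRZ20}. For completeness we derive the original statement from the
results above. The idea, that DC and AS coincide in finite dimension, comes
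from \cite{CZ14}.

\begin{corollary}
Let $\mathcal{H}_{2}=\mathbb{R}^{m}$, and let $T$ be AS with
$\im A\cap\Fix T\neq\emptyset$. Then $V$ and $V_{\tau}$ are AS.
\end{corollary}

\begin{proof}
If $y^{k}\to y$ and $\|Ty^{k}-y^{k}\|\to0$, then $d(y,\Fix T)=0$. Since $T$ is
QNE, $\|Ty-y\|\leq2d(y,\Fix T)=0$. Thus $T$ satisfies the DC principle. By
Theorem \ref{t-main} and Corollary \ref{c-V}, each $S\in\{V,V_{\tau}\}$ is QNE
and satisfies it too.

If $S$ were not AS, there would be a bounded sequence with
$\|Sx^{k}-x^{k}\|\to0$ and $\inf_{k}d(x^{k},\Fix S)>0$. Adding an element of
$\ker A$ to $x$ changes neither $Sx-x$ nor $d(x,\Fix S)$, so we may take the
sequence in the finite-dimensional space $(\ker A)^{\perp}$. A subsequence
then converges in norm, and its limit lies in $\Fix S$ by the DC principle,
a contradiction.
\end{proof}

\section{Examples}

\begin{example}
\rm Let $b\in\im A$, $\alpha\geq0$ and
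$Ty:=b+\frac{\alpha-1}{\alpha+1}(y-b)$. Then $\Fix T=\{b\}$, and $T$ satisfies
(\ref{e-SQNE}) with equality. By (\ref{e-id}) and (\ref{e-diag}),
\[
\|V_{\tau}x-z\|^{2}=\|x-z\|^{2}-\alpha\|V_{\tau}x-x\|^{2}
\]
for every $x$ and every solution $z$ of $Az=b$. Hence the constant in Theorem
\ref{t-main}(ii) cannot be increased for any nonzero $A$.
\end{example}

\begin{example}
\label{ex-l2}
\rm Let $\mathcal{H}_{1}=\mathcal{H}_{2}=\ell^{2}$ with the standard basis
$e_{1},e_{2},\dots$, let $Ae_{k}:=e_{k}/k$, and let $T:=0$, which is $1$-SQNE.
Then $\|A\|=1$, and for $x^{k}:=ke_{k}$ we get
\[
\|TAx^{k}-Ax^{k}\|=1,\qquad\|Vx^{k}-x^{k}\|=\frac{1}{k},\qquad
\|V_{\tau}x^{k}-x^{k}\|=k.
\]
So $\|Vx^{k}-x^{k}\|\to0$ does not imply $\|TAx^{k}-Ax^{k}\|\to0$ without a
further assumption such as boundedness. Inequality (\ref{e-res}) needs no such
assumption, and it is an equality at $x^{1}$.
\end{example}

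\end{document}
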